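# Price by Precedent: Cross-Market Transfer Pricing with Unknown Noise and No Source Experimentation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study contextual dynamic pricing in a new market that can read the sales logs of $K$ mature markets with shifted preferences. All markets share a noise distribution $F$. We assume neither that $F$ is known nor that the sources experiment with prices, so the logs need not identify $F$. We show that *good pricing in the sources can replace knowledge of $F$*.

Let $\rho$ be the sources' unknown regret per customer, and suppose their customers' utilities cover those of the target. For arbitrary bounded noise, atoms included, and any finite utility class $\mathcal G$, a long log gives regret $\tilde O(\rho T+\sqrt{T\log(2|\mathcal G|)})$. A market that learns alone can be forced to lose $T^{2/3}$. For regular noise, linear utilities with $s_0$-sparse shifts and $K$ concurrent sources, the regret is $\tilde O(\rho T+d/K+s_0)$. This is the rate previously reported for *known* $F$, plus the regret of one average source. A similar bound holds for nonparametric utilities. For long logs and low-regret sources, lower bounds match the linear rates up to logarithms.

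## 1 Introduction

A firm entering a market must learn how customer features affect willingness to pay, and how demand responds to price. The second task is the expensive one. With a known, well-behaved noise distribution, regret grows logarithmically [5]. With an unknown distribution the seller must experiment, and regret grows polynomially [6, 7].

Zhang, Chen and Yan [1] introduced cross-market transfer pricing under preference shift, with either a fixed source log (**O2O-off**) or concurrent sources (**O2O-on**). They report regret $\tilde O(d/K+s_0)$ for linear utilities, and an analogue for kernel classes. They take $F$ as known, so transfer helps only with the first task.

The obvious way to handle the second task is to estimate $F$ from the sources. This fails when the sources are mature. A market that prices optimally posts one price per customer type. Its log may reveal $F$ at a single point, however long the log is.

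**This paper.** We propose *Pricing by Precedent* (PbP), which never estimates $F$. It copies the markup that a source offered to a comparable customer, and compares the outcome with that source's conversion rate. If a higher markup converted just as well, the source would have been losing revenue. The sources' near-optimality therefore makes overpricing visible, and an optimism bonus corrects underpricing. The **main contributions** are as follows.

**(C1) Transfer under arbitrary unknown noise.** For general utility classes and any source policy, the target inherits the sources' regret rate plus a square-root learning term (Theorem 1). The policy does not know how good the sources are.

**(C2) Known-noise rates without known noise.** For regular $F$ we recover the linear rate of [1] up to the source regret (Theorem 2). We recover their nonparametric rate up to a further $T^{1/5}$ (Theorem 4).

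**(C3) Matching lower bounds.** For long logs and low-regret sources, the minimax regret is $\tilde\Theta(\sqrt{s_0T}+\rho T)$ under Lipschitz noise and $\tilde\Theta(s_0+\rho T)$ under regular noise (Theorem 3).

**Organization.** Section 3 gives the model and Section 4 the policy. Sections 5 and 6 treat linear and nonparametric utilities. All proofs are in the appendices.

## 2 Related Work

**Single-market pricing with unknown noise.** Without shape restrictions, the optimal rate is $T^{2/3}$ up to logarithms. This holds for Lipschitz noise [7] and for non-Lipschitz noise [8]. Smoothness or unimodality improves the exponent [9, 10, 11], but even a parametric unknown can force $\sqrt T$ [12].

**Transfer learning for pricing.** The closest work is [1]. Later work treats multinomial logit demand [2, 3], and meta-pricing learns a prior over linear demand models [4]. In these papers the link between utility and demand is given.

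**Offline data and demonstrations.** Bu, Simchi-Levi and Xu [13] and Zhang, Zhu and Xie [14] study linear demand. There a log helps through the dispersion of its prices, or through their distance from the optimum. We use the quality of the logged decisions instead. That idea appears in bandit learning from demonstrations [15] and in econometric moment inequalities [16].

**Borrowed tools.**
- Sharing markups across contexts is from [7], and the identity $R'=R/h$ below is the envelope theorem [17].
- Our first update uses importance weights for one-sided feedback [18], implicit exploration [19] and a feel-good bonus [20]. Ordered feedback is also used in [21], with two price observations per buyer.
- Our second update uses a quadratic surrogate as in [22], and one of our estimators is that of Yatracos [23].
- Two of the lower-bound constructions adapt [6] and [12].

**Positioning of this work.** To our knowledge, these are the first transfer guarantees in the random utility model with a nonparametric unknown $F$. Transfer lowers the exponent of $T$ here with no exploration condition on source prices.

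## 3 Problem Formulation

Market $0$ is the target and markets $1,\dots,K$ are sources. A customer in market $k$ has covariate $x\sim P^{(k)}$ and valuation $g^{(k)}(x)+\xi$, where $\xi\sim F$. All covariates and noises are independent. The seller sees $x$, posts a price $p\ge0$, and observes $y=\mathbf 1\{g^{(k)}(x)+\xi\ge p\}$. The laws $P^{(k)}$ and $F$ and the functions $g^{(k)}$ are unknown. Write
$$S(z)=\mathbb P(\xi\ge z),\qquad r(p,u)=pS(p-u),\qquad R(u)=\sup_p r(p,u).$$

**Assumption 1 (Bounded valuations).** For known $W,r_0>0$, every $g^{(k)}$ takes values in $\mathcal U=[-W,W]$, $\xi\in[W,1-W]$ almost surely, and $R(-W)\ge r_0$.

Thus valuations lie in $[0,1]$, and the mean of $\xi$ acts as a common intercept. Assumption 1 holds throughout. We call the noise *Lipschitz* if $S$ is $L$-Lipschitz. The fast rates use a stronger condition.

**Assumption 2 (Regular noise).** For a known $L\ge1$, both $S$ and the optimal price map $h$ are $L$-Lipschitz, and for all $u\in\mathcal U$ and $p\in[-2,3]$,
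$$L^{-1}(p-h(u))^2\le R(u)-r(p,u)\le L(p-h(u))^2,$$
$$|S(p-u)-S(h(u)-u)|\ge L^{-1}|p-h(u)|.$$

For example, this holds if $F$ has a positive $C^1$ density on a compact interval, the virtual valuation has slope at least $1$ as in [1], and the optimal markups $h(u)-u$ are interior.

**Regret.** We measure $\mathrm{Regret}(T)=\sum_{t\le T}\mathbb E[R(g^{(0)}(x_t))-r(p_t,g^{(0)}(x_t))]$ in the target.

**Source logs.** The log consists of records $(k_i,x_i,p_i,y_i)_{i\le n}$ in time order. The index $k_i$ cycles through $[K]$, and $K$ divides $n$. The price $p_i\in[0,1]$ may depend in any way on earlier records, on $x_i$, on independent randomness and on the true model.

In O2O-off the whole log is available at the start. In O2O-on each period adds $n/T$ records, a multiple of $K$. The concurrent protocol of [1] is $n=KT$. Set
$$u_i=g^{(k_i)}(x_i),\quad V_i=R(u_i),\quad q_i=S(p_i-u_i),\quad \rho_i=V_i-p_iq_i,\quad \rho=\frac1n\sum_i\mathbb E\rho_i .$$
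When $n=KT$, the quantity $\rho T$ is the regret of an average source.

**Similarity characterization.** Let $\bar\mu$ be the average of the laws of $g^{(k)}(x)$, $x\sim P^{(k)}$, over the sources. For $\Lambda\ge1$ and $a\in\{1,2\}$, define the *coverage gap*
$$\omega_a=\inf\big\{\mathbb E|g^{(0)}(x)-U|^a:\ x\sim P^{(0)},\ \mathrm{law}(U)\le\Lambda\bar\mu\big\},$$
where the infimum is over couplings. It vanishes if the target's utility law is at most $\Lambda\bar\mu$. It concerns one-dimensional utility laws only, and places no condition on prices.

## 4 Pricing-by-Precedent Algorithms

Suppose a target customer's utility exceeds that of record $i$ by $\Delta^*$. Then the price $p_i+\Delta^*$ has the same markup as the record, and sells with the same probability $q_i$. PbP learns $\Delta^*$ while choosing records for which it is small.

As in [1], time is divided into episodes of lengths $1,2,4,\dots$, and the policy restarts in each. We describe one episode, writing $T$ for its length and $n$ for the size of the available log. Exactly $T-1$ earlier target contexts have been seen. Every customer carries an independent uniform label, which breaks ties in all orderings.

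The inputs are $\Lambda$, a version $a\in\{1,2\}$, and two finite classes, specified in each proof.

- $\mathcal V$ contains functions $v(k,x)\in[0,1]$, candidates for $V(k,x)=R(g^{(k)}(x))$. Write $v_i=v(k_i,x_i)$.
- $\Theta$ contains at most $N$ hypotheses and may depend on the log. A hypothesis $\theta$ consists of a $\mathcal U$-valued target utility $g_\theta$ and a vector $u_\theta\in\mathcal U^n$ of source utilities.

**Step 1: value the records.** Let $Y_i=p_iy_i$. Choose $\hat V\in\mathcal V$ to minimize
$$\max_{v'\in\mathcal V}\sum_i\mathrm{sgn}(v'_i-v_i)(Y_i-v_i)\quad(a=1),\qquad\qquad \sum_i(Y_i-v_i)^2\quad(a=2).$$
Put $\hat q_i=\min\{1,\hat V_i/p_i\}$, with $\hat q_i=1$ if $p_i=0$. Relabel the records so that $\hat V_1\le\dots\le\hat V_n$.

**Step 2: match.** Let $\Gamma=\log(2NT)$, $N_0=\lceil16\Gamma\rceil$ and $J=\lfloor T/N_0\rfloor$. If $J<2$, post arbitrary prices.

Otherwise, for each $\theta$, sort $N_0J-1$ earlier target contexts by $g_\theta$ and cut at every $N_0$-th one. This divides customers into $J$ cells. Let $c_\theta(x)$ be the cell of $x$. Let $\tau_{\theta,c}$ be the upper endpoint of cell $c$ on the utility scale, with $\tau_{\theta,J}=W$.

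Choose a nondecreasing $m_\theta\in\mathcal U^n$ and distributions $\pi_\theta(\cdot|c)$ on $[n]$ to minimize
$$\frac1J\sum_{c,i}\pi(i|c)\,|\tau_{\theta,c}-m_i|^a+\frac\Lambda n\sum_i|u_{\theta,i}-m_i|^a\quad\text{subject to}\quad\frac1J\sum_c\pi(i|c)\le\frac{4\Lambda}n\ \ \forall i.\tag{1}$$
Let $\mathrm{pen}(\theta)$ be the minimum value, capped at $1$. The constraint stops the policy from relying on a few badly priced records.

**Step 3: price.** Start from uniform weights $w_1$ on $\Theta$, and write $\langle w,f\rangle=\sum_\theta w(\theta)f(\theta)$. In period $t$:

1. Observe $x_t$ and form $\nu_t=\sum_\theta w_t(\theta)\pi_\theta(\cdot|c_\theta(x_t))$. The *precedent* $I$ is the quantile of $\nu_t$ at a level drawn uniformly from $[1/3,2/3]$. Put $\Delta_\theta=g_\theta(x_t)-u_{\theta,I}$.
2. If $a=1$, draw $\theta_t\sim w_t$ and set $\Delta=\Delta_{\theta_t}$. If $a=2$, set $\Delta=\sum_\theta w_t(\theta)\Delta_\theta$. Post $\max\{0,p_I+\Delta\}$ and observe $y_t$.
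3. Update $w_{t+1}(\theta)\propto w_t(\theta)e^{\eta G_t(\theta)}$, where
$$G_t(\theta)=\begin{cases}\Delta_\theta+B\,\dfrac{\mathbf 1\{\Delta_\theta\ge\Delta\}\,(y_t-\hat q_I)}{w_t\{\theta':\Delta_{\theta'}\ge\Delta\}+\gamma}-\mathrm{pen}(\theta),&a=1,\\[3mm](y_t-\hat q_I)(\Delta_\theta-\Delta)-\kappa(\Delta_\theta-\Delta)^2-\mathrm{pen}(\theta),&a=2.\end{cases}$$

For $a=1$ take $B=1+6/r_0$, $\gamma=\sqrt{\Gamma/T}$ and $\eta=\gamma/(B+2)$. For $a=2$ take $\kappa=1/(4L)$ and $\eta=\kappa/10$.

### 4.1 Theoretical Guarantee for General Utility Classes

In the theorems, $T$ is the full horizon and $n$ is the full log size. Every theorem covers both protocols. The notation $\tilde O$ hides powers of $\log(2nT)$, of $\log d$ where relevant, and the constants in the assumptions.

**Theorem 1 (Regret upper bound under unknown noise).** *Suppose $(g^{(0)},\dots,g^{(K)})$ lies in a known class $\mathcal G$ with a sup-norm $\epsilon$-net of size $e^{\mathcal E}$. Take $a=1$ for arbitrary $F$, or $a=2$ under Assumption 2. Then PbP satisfies*
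$$\mathrm{Regret}(T)=\tilde O\Big(\Lambda\rho T+\omega_aT+T\Big(\frac{1+\mathcal E}T\Big)^{a/2}+\Lambda T\Big(\epsilon^2+\frac{\mathcal E}n+n^{-4/5}\Big)^{a/2}\Big).$$

Suppose $\mathcal G$ is finite, $\omega_a=0$ for a constant $\Lambda$, and $n\ge T^{5/4}$. The bound is then $\tilde O(\rho T+\sqrt{T\log(2|\mathcal G|)})$ for arbitrary noise and $\tilde O(\rho T+\log(2|\mathcal G|))$ for regular noise. Apart from coverage, the markets' utilities and covariates may be unrelated. The next two sections use similarity to transfer the utility function too.

## 5 Parametric Utility Models: Similarity, Transfer, and Guarantee

**Assumption 3 (Linear utilities with sparse shift).** We have $g^{(k)}(x)=x^\top\beta^{(k)}$ in dimension $d\ge2$, with $\|\beta^{(k)}\|_1\le W$ and $\|\beta^{(k)}-\beta^{(0)}\|_0\le s_0$ for a known $s_0\ge1$. All markets share a covariate law on $[-1,1]^d$. For some $c_0>0$ and all orthonormal $e,e'$:

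1. $\mathbb E(x^\top e)^2\le1/c_0$;
2. $(x^\top e,x^\top e')$ has density at least $c_0$ on $[-c_0,c_0]^2$;
3. $x^\top e$ has a density that is nonincreasing as one moves away from $0$.

These conditions strengthen the covariate assumption of [1]. They hold for symmetric log-concave laws with covariance eigenvalues bounded above and below, including the uniform law on the cube. Indeed, marginals of such laws are symmetric and log-concave, and an isotropic log-concave density in the plane is bounded below by an absolute constant on the disc of radius $1/9$ [24, Theorem 5.14].

### 5.1 Theoretical Guarantee under Linear Utility

**Theorem 2 (Regret upper bound under linear utility).** *Let Assumption 3 hold.*

*(i) For Lipschitz noise, PbP with $a=1$ satisfies*
$$\mathrm{Regret}(T)=\tilde O\Big(\sqrt{s_0T}+\omega_1T+\Lambda T\Big[\rho+\sqrt{\tfrac{d+Ks_0}n}+n^{-2/5}\Big]\Big).$$

*(ii) For regular noise, PbP with $a=2$ satisfies*
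$$\mathrm{Regret}(T)=\tilde O\Big(s_0+\omega_2T+\Lambda T\Big[\rho+\tfrac{d+Ks_0}n\Big]\Big).$$

With $n=KT$, constant $\Lambda$ and $\omega_2=0$, part (ii) reads
$$\mathrm{Regret}(T)=\tilde O\big(d/K+s_0+\text{regret of an average source}\big).$$
So the rate in [1] does not require knowing $F$, provided the sources price well.

**Theorem 3 (Regret lower bound under linear utility).** *Let $W=1/16$, $r_0=1/8$, $\Lambda=2$, and let $L$ be a large absolute constant. Let covariates be uniform on the cube and $2\le s_0\le\min\{d,\sqrt T\}$. Consider the instances satisfying Assumptions 1 and 3 with $\omega_1=\omega_2=0$ and source regret at most $\rho$. For all $K$ and $n$, every policy has worst-case regret at least*
$$c\big(\sqrt{s_0T}+\min\{\rho T,T^{2/3}\}\big)\ \text{ over Lipschitz noise},$$
$$c\big(s_0+\min\{\rho T,\sqrt T\}\big)\ \text{ over regular noise},$$
*where $c>0$ is absolute.*

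Suppose $n\ge T\max\{K,d/s_0\}$. For regular noise and $\rho\le T^{-1/2}$, the minimax regret on this class is therefore $\tilde\Theta(s_0+\rho T)$. For Lipschitz noise with $\rho\le T^{-1/3}$ and $n\ge T^{5/4}$, it is $\tilde\Theta(\sqrt{s_0T}+\rho T)$. Taking $\rho=1$ shows that a policy that ignores the logs loses order $\sqrt T$ and $T^{2/3}$, respectively. Appendix D also shows that the term $\omega_1T$ in Theorem 1 is necessary.

## 6 Nonparametric Utility Models: Similarity, Transfer, and Guarantee

**Assumption 4 (Smooth shift).** All markets share a covariate law. For known classes, $g^{(0)}\in\mathcal G_0$ and $g^{(k)}-g^{(0)}\in\mathcal D$. For every $\epsilon>0$, their sup-norm log covering numbers are at most $C_0\epsilon^{-1/\alpha_0}$ and $C_0(H/\epsilon)^{1/\alpha}$, respectively.

Balls in Sobolev reproducing kernel Hilbert spaces on a cube are the standard example, with $H$ the radius of the shift. The exponent $\alpha_0$ takes the place of $\alpha\beta$ in [1], where complexity is measured by effective dimension instead.

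### 6.1 Theoretical Guarantee under Nonparametric Utility

**Theorem 4 (Regret upper bound under nonparametric utility).** *Let Assumption 4 hold and $n\ge KT$. Take $a=1$ for Lipschitz noise or $a=2$ for regular noise. Then PbP has regret $\tilde O(\omega_aT+\Lambda T(\rho+\sigma^a))$, where*
$$\sigma^2=n^{-\frac{2\alpha_0}{2\alpha_0+1}}+H^{\frac2{2\alpha+1}}T^{-\frac{2\alpha}{2\alpha+1}}+T^{-4/5}.$$

For regular noise, $n=KT$, constant $\Lambda$ and $\omega_2=0$, this is
$$\tilde O\Big(K^{-\frac{2\alpha_0}{2\alpha_0+1}}T^{\frac1{2\alpha_0+1}}+H^{\frac2{2\alpha+1}}T^{\frac1{2\alpha+1}}+T^{1/5}+\rho T\Big).$$
The first two terms are the known-noise rate of [1]. The third is absorbed when $H$ is a positive constant and $\alpha\le2$.

## 7 Conclusion and Future Work

A log of well-chosen prices can spare a new market the cost of learning the demand curve, even when the log does not identify that curve.

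Three limitations remain. PbP enumerates nets, so it is not computationally efficient. We have not shown that the terms depending on $n$ are sharp. Finally, poor sources give a poor guarantee, and we have not determined the best hedge against them when $\rho$ is unknown.

## Appendix A. Notation

Constants $C,c$ depend only on the constants in the assumptions. The map $\mathrm{clip}$ projects onto $\mathcal U$. Let $P_nf=\frac1n\sum_if(k_i,x_i)$ and $Pf=\frac1K\sum_k\int f(k,x)\,dP^{(k)}(x)$. We use three standard facts.

**(T1)** The convex functions $\mathcal U\to[0,1]$ with slopes in $[r_0,1]$ contain a sup-norm $\epsilon$-net $\Phi(\epsilon)$ with $\log|\Phi(\epsilon)|\le C\epsilon^{-1/2}$ [25]. We extend the inverse of such a function by constants, so that it is $\mathcal U$-valued and $1/r_0$-Lipschitz on $\mathbb R$.

**(T2)** If $\eta|G_t|\le1$, then $e^z\le1+z+z^2$ gives, for every $\theta$,
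$$\sum_t\big(G_t(\theta)-\langle w_t,G_t\rangle\big)\le\frac{\log N}\eta+\eta\sum_t\langle w_t,G_t^2\rangle.$$

**(T3)** If $\hat f$ is chosen from a fixed family of $M$ functions with values in $[0,1]$, then
$$\mathbb EP\hat f\le2\,\mathbb EP_n\hat f+\frac{2\log M}n,\qquad \mathbb EP_n\hat f\le2\,\mathbb EP\hat f+\frac{\log M}n.$$
Indeed, $e^{-z}\le1-z/2$ and $e^z\le1+2z$ on $[0,1]$. Hence $e^{n(Pf/2-P_nf)}$ and $e^{n(P_nf-2Pf)}$ have mean at most $1$. Sum over $f$ and apply Jensen's inequality.

**Reduction to one episode.** An episode of length $T'\in[2,T]$ sees $n'\ge nT'/(2T)$ records. Their mean regret is $\rho'\le n\rho/n'$. Hence $T'\rho'\le2T\rho$, and $T'(n')^{-z}\le2Tn^{-z}$ for $z\in[0,1]$. There are $O(\log 2T)$ episodes, so it suffices to prove each upper bound for one episode. In those proofs we drop the primes.

## Appendix B. Proof of Theorem 1

Let $D_i(\delta)=q_i-S(p_i-u_i+\delta)$ be the conversion lost by raising the markup of record $i$ by $\delta$. It is nondecreasing, and $D_i(0)=0$.

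**Lemma 1 (Revealed preference).** *$R$ is convex with slopes in $[r_0,1]$ on $\mathcal U$. For $0\le\delta\le2$,*
$$r_0\delta\le3\big(D_i(\delta)+\rho_i\big),\qquad r_0|D_i(-\delta)|\le\delta+2\rho_i,\qquad r_0|\hat q_i-q_i|\le|\hat V_i-V_i|+2\rho_i.$$

**Proposition 1 (Valuation error).** *If $\mathcal V$ is fixed before the log is drawn, then*
$$\mathbb EP_n|\hat V-V|^a\le C\Big(\rho+\min_{v\in\mathcal V}P|v-V|^a+\Big(\frac{\log(2|\mathcal V|)}n\Big)^{a/2}\Big).$$

Let $\circ\in\Theta$ be a comparator, which may depend on the log and the true model. Set
$$A=\int|g_\circ-g^{(0)}|^a\,dP^{(0)}+\frac\Lambda n\sum_i|u_{\circ,i}-u_i|^a.$$
Call the comparator *conservative* if $g_\circ\le g^{(0)}$ and $u_{\circ,i}\ge u_i$ for all $i$.

**Proposition 2 (Episode regret).** *Suppose $a=2$ and the noise is regular. Or suppose $a=1$ and either the noise is Lipschitz or the comparator is conservative. Then the expected regret of the episode is at most*
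$$C\,T\log(2T)\Big[\Big(\frac\Gamma T\Big)^{a/2}+\omega_a+\mathbb EA+\Lambda\Big(\rho+\frac{\log 2n}n+\mathbb EP_n|\hat V-V|^a\Big)\Big].$$

To prove Theorem 1, clip the net so that it is $\mathcal U$-valued. Let $\mathcal V$ consist of the functions $\varphi(\tilde g^{(k)}(x))$, with $\varphi\in\Phi(n^{-2/5})$ and $\tilde g$ in the net. Proposition 1 gives
$$\mathbb EP_n|\hat V-V|^a\le C\rho+C\big(\epsilon^2+\mathcal E/n+n^{-4/5}\big)^{a/2}.$$
Each $\tilde g$ defines a hypothesis with $g_\theta=\mathrm{clip}(\tilde g^{(0)}-\epsilon)$ and $u_{\theta,i}=\mathrm{clip}(\tilde g^{(k_i)}(x_i)+\epsilon)$. A net point within $\epsilon$ of the truth gives a conservative comparator with $A\le(1+\Lambda)(2\epsilon)^a$. Apply Proposition 2. ∎

## Appendix C. Proof of Theorem 2

Let $\Xi_a$ denote the square bracket in the relevant part of the theorem. We may assume $n>d+Ks_0$, since otherwise the bound is trivial.

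Let $\epsilon=1/(dnT)$. Let $\mathcal B$ be the set of tuples $(b^{(0)},\dots,b^{(K)})$ in $\epsilon\mathbb Z^d$ that satisfy the norm and sparsity constraints of Assumption 3. Then $\log|\mathcal B|=\tilde O(d+Ks_0)$. Rounding the true coefficients toward zero gives an element of $\mathcal B$, and changes utilities by at most $1/(nT)$.

**Valuation.** For $a=1$, let $\mathcal V$ consist of the functions $\varphi(x^\top b^{(k)})$, with $\varphi\in\Phi(n^{-2/5})$ and $b\in\mathcal B$.

For $a=2$, split the log in time into two parts. Each has at least $n/3$ records, with equal shares from all sources. Build $\mathcal V$ from the first part by the next lemma, and run PbP on the second part.

**Lemma 2 (Values from prices).** *Under Assumptions 2 and 3, the first part determines a class $\mathcal V$ of functions $\varphi(x^\top b^{(k)})$, with $b\in\mathcal B$ and $\varphi$ common to all $k$, such that*
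$$\log|\mathcal V|=\tilde O(d+Ks_0),\qquad\mathbb E\min_{v\in\mathcal V}P|v-V|^2=\tilde O(\rho+1/n).$$

In both cases $\hat V(k,x)=\hat\varphi(x^\top\hat b^{(k)})$. Put $\mathrm{err}_k=\mathbb E_x|\hat V(k,x)-V(k,x)|$. Apply Proposition 1 and (T3), conditionally on the first part if $a=2$. With Jensen's inequality this gives
$$\mathbb EP_n|\hat V-V|^a+\frac1K\sum_k\mathbb E\,\mathrm{err}_k^a=\tilde O(\Xi_a).\tag{2}$$

**Hypotheses.** Group the sources with $\hat b^{(k)}\neq0$ by the value $M\in\{\epsilon,2\epsilon,4\epsilon,\dots\}$ for which $M\le\|\hat b^{(k)}\|_2<2M$. There are $O(\log(2dnT))$ groups.

A *scaling* assigns to each group a number $\lambda_M$ with $M\lambda_M\in[-1,1]\cap\epsilon\mathbb Z$. It defines $\tilde b^{(k)}=\lambda_M\hat b^{(k)}$ on that group, and $\tilde b^{(k)}=0$ if $\hat b^{(k)}=0$.

**Lemma 3 (Coefficients up to scale).** *Some scaling satisfies $\|\tilde b^{(k)}-\beta^{(k)}\|_2\le C(\mathrm{err}_k+\epsilon)$ for all $k\in[K]$.*

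A hypothesis consists of a scaling, a source index $k$, and an $s_0$-sparse $b'\in\epsilon\mathbb Z^d$ with $\|b'\|_1\le1$. It sets
$$u_{\theta,i}=\mathrm{clip}(x_i^\top\tilde b^{(k_i)}),\qquad g_\theta(x)=\mathrm{clip}\big(x^\top(\tilde b^{(k)}+b')\big).$$
Thus $\log N=\tilde O(s_0)$.

For the comparator, take the scaling of Lemma 3, the $k$ with smallest $\mathrm{err}_k$, and $b'$ equal to $\beta^{(0)}-\beta^{(k)}$ rounded toward zero. By Assumption 3(1) and (2), its expected population errors in the target and in the sources are $\tilde O(\Xi_a)$.

Apply (T3) to the fixed family of error functions indexed by $\mathcal B$ and the scalings. This gives the same bound in the sample, so $\mathbb EA=\tilde O(\Lambda\Xi_a)$. Proposition 2 finishes the proof. ∎

## Appendix D. Proof of Theorem 3

It suffices to prove each summand separately. Use $a=1$ for Lipschitz noise and $a=2$ for regular noise. Define two survival functions, equal to $1$ to the left of the listed ranges and $0$ to the right:
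$$S_1(z)=\begin{cases}1-32(z-\frac18)^2,&z\in[\frac18,\frac14]\\ \frac12,&z\in[\frac14,\frac34]\\32(\frac78-z)^2,&z\in[\frac34,\frac78]\end{cases}\qquad S_2(z)=\begin{cases}1-6(z-\frac1{12})^2,&z\in[\frac1{12},\frac14]\\ \frac43-2z,&z\in[\frac14,\frac12]\\3(\frac56-z)^2,&z\in[\frac12,\frac56].\end{cases}$$

Under $S_1$ the optimal price is $h(u)=u+3/4$. The revenue gap at markup $z$ is at least $3/32$ for $z\le1/4$, and at least $|z-3/4|/2$ on $[1/4,7/8]$.

Under $S_2$ the optimal price is $h(u)=1/3+u/2$. Revenue has second derivative $-4$ for markups in $[1/4,1/2]$. It is unimodal because the density is trapezoidal, hence log-concave. So $S_2$ is regular.

In both cases the gap is at least $c|p-h(u)|^a$ on $[0,1]$, and $\sqrt{S_a}$ and $\sqrt{1-S_a}$ are Lipschitz. In all instances below, prices above $1$ are equivalent to the price $1$.

**The sparsity term.** Use the noise $S_a$. Let every source have $\beta^{(k)}=We_1$ and price optimally. For signs $\sigma_j$, let
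$$\beta^{(0)}=\tfrac W2e_1+\mu\sum_{j=2}^{s_0}\sigma_je_j,\qquad\mu=c_1/\sqrt T.$$
For small $c_1$, the target's utility lies in $\mathcal U$ and has density at most $1/W$. The sources' density is $1/(2W)$, so $\omega_1=\omega_2=0$. The law of the log does not depend on $\sigma$.

Flipping one sign moves each utility by at most $2\mu$. The conditional Hellinger affinity in each period is then at least $1-C\mu^2$. By induction, the affinity of the full histories is at least $(1-C\mu^2)^T\ge0.9$. Their total variation distance is therefore at most $1/2$. By Assouad's lemma [26], for uniformly random $\sigma$, every estimator has expected Hamming error $\mathbb Ed_H\ge(s_0-1)/4$.

Given the history and the policy's randomness, the period-$t$ price is a function of $x$. Let $\hat\sigma$ index the optimal price function nearest to it in $L^1$. By the triangle inequality and Khintchine's inequality, its $L^1$ distance from the true optimal price function is at least $c\mu\sqrt{d_H}$. The regret in that period is thus at least
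$$c\mu^a\,\mathbb Ed_H^{a/2}\ge c\mu^as_0^{a/2-1}\,\mathbb Ed_H\ge c(s_0/T)^{a/2}.$$
Summing over $t$ gives the first summand.

**The source term, $a=1$.** Set all utilities to zero. Let $S_0(z)=\min\{1,1/(4z)\}$ on $(0,3/4]$, decreasing linearly to zero at $7/8$. Its maximal revenue is $1/4$.

Let $\epsilon=\min\{\rho,c_2T^{-1/3}\}$, which we may assume positive. Choose $M=\lfloor1/(96\epsilon)\rfloor$ disjoint open intervals of length $16\epsilon$ in $[1/3,1/2]$, with centers $z_j$. Define
$$S^j(z)=S_0(z)+\big(\epsilon-|z-z_j|/8\big)_+/z.$$
Each $S^j$ is a Lipschitz survival function with maximal revenue $1/4+\epsilon$. The sources always post $3/4$. Their regret is $\epsilon\le\rho$, and the log has the same law under $S_0$ and every $S^j$.

Let $N_j$ count the target's prices in interval $j$. On that interval both survival functions lie in $[1/2,3/4]$, so $\mathrm{KL}(\mathbb P_0\|\mathbb P_j)\le48\epsilon^2\mathbb E_0N_j$. For small $c_2$, Pinsker's and Jensen's inequalities give
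$$\frac1M\sum_j\mathbb E_jN_j\le\frac TM+T\sqrt{\frac{24\epsilon^2T}M}\le\frac T2.$$
Hence some $j$ has regret at least $\epsilon T/2$.

**The source term, $a=2$.** Again set all utilities to zero. Fix a smooth $\chi$ supported in $(1/4,1/2)$ and equal to $z-1/3$ near $1/3$. Compare $S_2$ with $S_2+\epsilon\chi$, where $\epsilon^2=c_3\min\{\rho,T^{-1/2}\}$.

For small $c_3$, the perturbed revenue is still strongly concave on the middle piece and is unchanged elsewhere. So both laws are regular. Their optimal prices are $1/3$ and $1/3+\epsilon/(12-6\epsilon)$. The sources post $1/3$. Their regret is at most $C\epsilon^2\le\rho$, and the log has the same law in both instances.

Let $\mathcal R$ be the target's regret under $S_2$. Since $|\chi(p)|\le C|p-1/3|$, the KL divergence between the two histories is at most $C\epsilon^2\mathcal R$. If $\mathcal R\ge\epsilon^2T$, we are done.

Otherwise the divergence is at most $C\epsilon^4T\le1/2$, so the total variation distance is at most $1/2$. Every price is at least $\epsilon/24$ from one of the two optima. Hence the two regrets sum to at least $c\epsilon^2T$. ∎

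**Remark (Coverage is necessary).** In the family $S^j$, give the sources the constant utility $-\omega$ with $0<\omega\le W$, and take $\epsilon=\min\{\omega/6,c_2T^{-1/3}\}$. Markup $3/4$ earns $1/4-\omega/3$, which is optimal under $S_0$. Markups in $[1/3,1/2]$ earn at most $1/4+\epsilon-\omega/2\le1/4-\omega/3$. So markup $3/4$ is optimal for every $j$. Then $\rho=0$ and $\omega_1=\omega$, while the target still loses $c\min\{\omega T,T^{2/3}\}$.

## Appendix E. Proof of Theorem 4

Within an episode, $n\ge KT/2$. Let $\epsilon_0^2$ and $\epsilon_1^2$ be the first two terms of $\sigma^2$. Take an $\epsilon_0$-net of $\mathcal G_0$ and an $\epsilon_1$-net of $\mathcal D$. Their log sizes are at most $C_0n\epsilon_0^2$ and $C_0T\epsilon_1^2$.

Let $\mathcal V$ consist of the functions $\varphi(\mathrm{clip}(g(x)+f_k(x)))$, where $\varphi\in\Phi(T^{-2/5})$ and $g,f_1,\dots,f_K$ range over the nets. Then $\log(2|\mathcal V|)\le Cn\sigma^2$, and some element is uniformly within $C\sigma$ of $V$. We may assume $\sigma\le1$. By Proposition 1 and (T3), both $\mathbb EP_n|\hat V-V|^a$ and $\mathbb EP|\hat V-V|^a$ are at most $C(\rho+\sigma^a)$.

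A hypothesis is a triple $(\varphi,k,f)$ with $\varphi\in\Phi(T^{-2/5})$, $k\in[K]$ and $f$ in the net of $\mathcal D$. It sets
$$u_{\theta,i}=\varphi^{-1}(\hat V_i),\qquad g_\theta(x)=\mathrm{clip}\big(\varphi^{-1}(\hat V(k,x))-f(x)\big).$$
Thus $\Gamma/T=\tilde O(\sigma^2)$.

For the comparator, take $\varphi$ nearest to $R$, the source $k$ with smallest population error, and $f$ nearest to $g^{(k)}-g^{(0)}$. For all $v\in\mathbb R$ and $u\in\mathcal U$,
$$|\varphi^{-1}(v)-u|\le\big(|v-R(u)|+T^{-2/5}\big)/r_0.$$
Hence $\mathbb EA\le C\Lambda(\rho+\sigma^a)$. Apply Proposition 2. ∎

## Appendix F. Proof of Propositions

### F.1 Proof of Proposition 1

Write $Y_i=V_i-\rho_i+Z_i$ and $\bar\rho=\frac1n\sum_i\rho_i$. Given all source covariates, the $Z_i$ are martingale differences in time order, with $|Z_i|\le1$. Let $v^\circ$ minimize $P|v-V|^a$.

*Case $a=1$.* Let $Z_*=\max_{v,v'}|\frac1n\sum_i\mathrm{sgn}(v'_i-v_i)Z_i|$. The Azuma–Hoeffding inequality gives $\mathbb EZ_*\le C\sqrt{\log(2|\mathcal V|)/n}$.

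After division by $n$, the criterion at $v^\circ$ is at most $P_n|v^\circ-V|+\bar\rho+Z_*$. Taking $v'=v^\circ$ shows that the criterion at $\hat V$ is at least $P_n|v^\circ-\hat V|-P_n|v^\circ-V|-\bar\rho-Z_*$. Therefore
$$P_n|\hat V-V|\le3P_n|v^\circ-V|+2\bar\rho+2Z_*.$$

*Case $a=2$.* Optimality gives $P_n(\hat V-v^\circ)^2\le\frac2n\sum_i(Y_i-v^\circ_i)(\hat V_i-v_i^\circ)$. Using $2xy\le2x^2+y^2/2$, we obtain
$$\frac14P_n(\hat V-v^\circ)^2\le\frac2n\sum_i(V_i-\rho_i-v_i^\circ)^2+\max_vX_v,$$
where $X_v=\frac2n\sum_iZ_i(v_i-v_i^\circ)-\frac14P_n(v-v^\circ)^2$. Hoeffding's lemma gives $\mathbb Ee^{nX_v/8}\le1$, so $\mathbb E\max_vX_v\le8\log|\mathcal V|/n$. Also $\rho_i^2\le\rho_i$.

Taking expectations proves both cases. ∎

### F.2 Proof of Proposition 2

If $J<2$, then $T\le C\Gamma$ and the claim is trivial. Otherwise, in period $t$ write
$$u=g^{(0)}(x_t),\qquad\Delta^*=u-u_I,\qquad\delta_\theta=\Delta_\theta-\Delta^*.$$
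Then $|\Delta^*|,|\Delta_\theta|\le1$ and $|\delta_\theta|\le2$. Since valuations are nonnegative, the sale probability is $q_I-D_I(\Delta-\Delta^*)$ even when $p_I+\Delta<0$.

**Lemma 4 (Matching).** *Given the log, with probability at least $1-1/T$, every cell of every $\theta$ has target probability in $[1/(2J),2/J]$. On this event, conditionally on the history before period $t$:*

*(a) $\mathbb P(I=i)\le24\Lambda/n$ for all $i$.*

*(b) $\mathbb E|\Delta^*|^a\le C\big(\mathbb E\langle w_t,|\delta|^a+\mathrm{pen}\rangle+1/J\big)$.*

*(c) $\mathrm{pen}(\circ)\le C(A+\hat\omega+\Lambda P_n|\hat V-V|^a+1/J)$, where $\hat\omega$ is a function of the log with $\mathbb E\hat\omega\le C(\omega_a+\Lambda\log(2n)/n)$.*

The failure event costs at most $1$ in regret. Condition on the log and on earlier contexts in the good event. Put $e_i=\rho_i+|\hat V_i-V_i|^a$, with average $\bar e$. By (a),
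$$\mathbb E\big[e_I+|\delta_\circ|^a\big]\le C(\Lambda\bar e+A).\tag{3}$$
Define
$$\Psi=T\log(2T)\big[(\Gamma/T)^{a/2}+\Lambda\bar e+A+\mathrm{pen}(\circ)\big].$$
Note that $1/J\le C\Gamma/T\le C(\Gamma/T)^{a/2}$. By (c), it suffices to bound the conditional regret by $C\Psi$.

**Case $a=1$.** Let $Q(\theta)=w_t\{\theta':\Delta_{\theta'}\ge\Delta_\theta\}$. List the hypotheses in decreasing order of $\Delta_\theta$ and compare with an integral. This gives
$$\sum_\theta\frac{w_t(\theta)}{Q(\theta)+\gamma}\le\ell:=\log(1+1/\gamma),\qquad\log2\le\ell\le\log(2T).\tag{4}$$
We have $\eta|G_t|\le1$ and $\langle w_t,G_t^2\rangle\le8+2B^2/(Q(\theta_t)+\gamma)$. So (T2) and (4) yield
$$\sum_t\mathbb E\big[G_t(\circ)-\langle w_t,G_t\rangle\big]\le C\ell\sqrt{\Gamma T}.\tag{5}$$

Now condition also on the past, $x_t$ and $I$. Write $D=D_I$ and $\zeta=q_I-\hat q_I$. The conditional mean of $G_t(\circ)-\langle w_t,G_t\rangle$ equals
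$$\delta_\circ-\langle w_t,\delta\rangle+\langle w_t,\mathrm{pen}\rangle-\mathrm{pen}(\circ)+B\sum_\theta w_t(\theta)\,b_\theta\big(\zeta-D(\delta_\theta)\big),\tag{6}$$
where
$$b_\theta=\frac{\mathbf 1\{\delta_\circ\ge\delta_\theta\}-Q(\theta)}{Q(\theta)+\gamma}.$$

Let $D_\circ^+$ and $D_\circ^-$ be the positive and negative parts of $D(\delta_\circ)$. Then $D_\circ^+\le C|\delta_\circ|$, because it is zero for a conservative comparator and at most $L|\delta_\circ|$ for Lipschitz noise. Lemma 1 gives $D_\circ^-\le C(|\delta_\circ|+\rho_I)$ and $|\zeta|\le Ce_I$. Since $D$ is nondecreasing, we have two bounds.

- If $\delta_\theta\le\delta_\circ$, then $0\le b_\theta\le1/(Q(\theta)+\gamma)$, so
$$-b_\theta D(\delta_\theta)\ge D(\delta_\theta)_+-D_\circ^+-\frac{D_\circ^+}{Q(\theta)+\gamma}.$$
- If $\delta_\theta>\delta_\circ$, then $-b_\theta=Q(\theta)/(Q(\theta)+\gamma)$, so
$$-b_\theta D(\delta_\theta)\ge D(\delta_\theta)_+-D_\circ^--\frac\gamma{Q(\theta)+\gamma}.$$

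By (4), the last sum in (6) is therefore at least $\langle w_t,D(\delta)_+\rangle-C\ell(\gamma+e_I+|\delta_\circ|)$.

The first inequality of Lemma 1 shows that lost sales pay for the optimism bonus:
$$-\delta_\theta=|\delta_\theta|-2(\delta_\theta)_+\ge|\delta_\theta|-\frac6{r_0}\big(D(\delta_\theta)_++\rho_I\big).$$
Since $B=1+6/r_0$, expression (6) is at least
$$\big\langle w_t,|\delta|+D(\delta)_++\mathrm{pen}\big\rangle-\mathrm{pen}(\circ)-C\ell(\gamma+e_I+|\delta_\circ|).$$
Combining this with (3) and (5) gives
$$\sum_t\mathbb E\big\langle w_t,|\delta|+D(\delta)_++\mathrm{pen}\big\rangle\le C\Psi.\tag{7}$$

Finally, put $\delta'=\delta_{\theta_t}$. Since $0\le q_I-D(\delta')_+\le1$, the expected revenue is at least
$$(p_I+\Delta)\big(q_I-D(\delta')_+\big)\ge p_Iq_I-D(\delta')_+-|\Delta|.$$
Also $R(u)\le V_I+|\Delta^*|$. The period's regret is thus at most $\rho_I+D(\delta')_++|\delta'|+2|\Delta^*|$. By (3), (7) and Lemma 4(b), the expected sum is at most $C\Psi$.

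**Case $a=2$.** Let $\bar\delta=\langle w_t,\delta\rangle=\Delta-\Delta^*$ and $\mathrm{Var}_t=\langle w_t,(\delta-\bar\delta)^2\rangle$. We have $|G_t|\le4$, and
$$\langle w_t,G_t\rangle=-\kappa\mathrm{Var}_t-\langle w_t,\mathrm{pen}\rangle,\qquad\langle w_t,G_t^2\rangle\le5\mathrm{Var}_t+2\langle w_t,\mathrm{pen}\rangle.$$
So (T2) gives
$$\sum_t\Big[G_t(\circ)+\frac\kappa2\mathrm{Var}_t+\frac12\langle w_t,\mathrm{pen}\rangle\Big]\le C\Gamma.\tag{8}$$

Let $z^*=h(u_I)-u_I$ and $\psi=S(z^*+\bar\delta)-S(z^*)$. By Assumption 2, $-\psi\bar\delta\ge\bar\delta^2/L$ and $|\psi|\le L|\bar\delta|$. Given the past, $x_t$ and $I$, the mean of $y_t-\hat q_I$ is $\psi+\zeta$, where
$$|\zeta|\le2L|p_I-h(u_I)|+|\hat q_I-q_I|.$$
Since $(p_I-h(u_I))^2\le L\rho_I$, Lemma 1 gives $\zeta^2\le Ce_I$. By Young's inequality and $\kappa=1/(4L)$, the conditional mean of $G_t(\circ)$ satisfies
$$(\psi+\zeta)(\delta_\circ-\bar\delta)-\kappa(\delta_\circ-\bar\delta)^2-\mathrm{pen}(\circ)\ge\kappa\bar\delta^2-C(\delta_\circ^2+e_I)-\mathrm{pen}(\circ).$$
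As $\langle w_t,\delta^2\rangle=\mathrm{Var}_t+\bar\delta^2$, inequalities (3) and (8) give $\sum_t\mathbb E\langle w_t,\delta^2+\mathrm{pen}\rangle\le C\Psi$.

The period's regret is at most
$$L\big(p_I+\Delta-h(u)\big)^2\le C\big(\rho_I+\bar\delta^2+|\Delta^*|^2\big).$$
By (3) and Lemma 4(b), the expected sum is at most $C\Psi$. ∎

## Appendix G. Proof of Lemmas

### G.1 Proof of Lemma 1

The function $R(u)=\sup_z(u+z)S(z)$ is a supremum of affine functions with slopes in $[0,1]$. A price with positive revenue is at most $1$, so its conversion rate is at least its revenue. Keeping a near-optimal markup at $u$ fixed therefore gives $R(u')\ge R(u)+r_0(u'-u)$ for $u'\ge u$.

Both $p_i$ and $q_i$ are at least $p_iq_i\ge r_0-\rho_i$. For every real $\delta$, the definition of $V_i$ gives
$$(p_i+\delta)\big(q_i-D_i(\delta)\big)\le p_iq_i+\rho_i.$$
For $\delta\in[0,2]$ this yields $\delta q_i\le\rho_i+3D_i(\delta)$. Applied at $-\delta$, it yields $p_i|D_i(-\delta)|\le\rho_i+\delta$. By the definition of $\hat q_i$, we also have $p_i|\hat q_i-q_i|\le|\hat V_i-V_i|+\rho_i$. Substituting $p_i,q_i\ge r_0-\rho_i$ proves the three inequalities. ∎

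### G.2 Proof of Lemma 2

The conversion rate $S(h(u)-u)=R(u)/h(u)$ is a subgradient of $R$ at $u$, and $h\ge r_0$. Hence
$$\log R(u)=\log R(0)+\int_0^u\frac{dv}{h(v)}.$$

For $b\in\mathcal B$, consider the points $x_j^\top b^{(k_j)}$ of the first-part records with $b^{(k_j)}\ne0$. Let $j(u)$ index the point nearest to $u$, and put $\lambda_b(u)=1/\max\{p_{j(u)},r_0\}$. If there are no such points, put $\lambda_b=1$. Let $\mathcal V$ consist of the functions
$$\min\Big\{1,\ \exp\Big(z+\int_0^{x^\top b^{(k)}}\lambda_b\Big)\Big\},\qquad b\in\mathcal B,\quad z\in\epsilon\mathbb Z\cap[\log r_0,0].$$
This class has the stated size.

Take $b$ and $z$ to be the truth rounded toward zero, where the true value of $z$ is $\log R(0)$. Let $\chi(u)=\int_0^u(\lambda_b-1/h)$. Let $\mu$ be $1/K$ times the sum of the laws of $x^\top b^{(k)}$ over the sources with $b^{(k)}\neq0$. The map $z\mapsto\min\{1,e^z\}$ is $1$-Lipschitz and $\chi(0)=0$. So this candidate $v$ satisfies
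$$P|v-V|^2\le C\int\chi^2d\mu+C/n.$$

The density $f$ of $\mu$ is nonincreasing away from zero. By Cauchy–Schwarz,
$$\int_0^W\chi^2f\le\int_0^W\chi'(v)^2\int_v^Wf(u)\,du\,dv\le\int_0^W(\chi')^2f,$$
and likewise on $[-W,0]$. Assumption 2 gives, with $j=j(u)$,
$$\chi'(u)^2\le C\big(\rho_j+|u-x_j^\top b^{(k_j)}|^2+1/n\big).$$

Cut $\mathcal U$ into intervals of $\mu$-mass $6\log(2n)/n$ and one smaller remainder. Each full interval contains no point with probability at most $(2n)^{-2}$. So, with probability at least $1-1/n$, every gap between consecutive points has mass at most $C\log(2n)/n$, including the two end gaps.

On that event, each set $\{u:j(u)=j\}$ has mass at most $C\log(2n)/n$. The gap lengths sum to at most $1$. Therefore
$$\int(\chi')^2d\mu\le C\frac{\log2n}n\Big(1+\sum_j\rho_j\Big).$$
Off the event, $P|v-V|^2\le1$. Take expectations. ∎

### G.3 Proof of Lemma 3

Let $\psi=R^{-1}\circ\hat\varphi$. Then $\mathbb E_x|\psi(x^\top\hat b^{(k)})-x^\top\beta^{(k)}|\le\mathrm{err}_k/r_0$.

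Write $\beta^{(k)}=t_k\hat b^{(k)}+\beta_\perp$ with $\beta_\perp\perp\hat b^{(k)}$, and let $l=\|\hat b^{(k)}\|_2$. By Assumption 3(2),
$$\iint_{[-c_0,c_0]^2}\big|\psi(ly)-t_kly-\|\beta_\perp\|_2\,z\big|\,dy\,dz\le C\,\mathrm{err}_k.$$
Pair $z$ with $-z$ and use $|X-Y|+|X+Y|=2\max\{|X|,|Y|\}$. This gives $\|\beta_\perp\|_2\le C\,\mathrm{err}_k$, which settles the case $\hat b^{(k)}=0$. For $k$ in group $M$, it also gives
$$\int_{-c_0M}^{c_0M}|\psi(v)-t_kv|\,dv\le CM\,\mathrm{err}_k.$$

Let $j$ have the smallest error in the group. Since $\psi$ is common to all sources, the triangle inequality gives $M|t_k-t_j|\le C\,\mathrm{err}_k$. Also $M|t_j|\le\|\beta^{(j)}\|_2\le1$. Take $M\lambda_M$ to be $Mt_j$ rounded toward zero. ∎

### G.4 Proof of Lemma 4

**Cells.** The earlier target contexts are independent of the log. So the probability of a cell is a sum of $N_0$ uniform spacings among $N_0J-1$ points. By Chernoff's bounds, it leaves $[1/(2J),2/J]$ with probability at most
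$$\mathbb P\{\mathrm{Bin}(N_0J-1,2/J)\le N_0-1\}+\mathbb P\{\mathrm{Bin}(N_0J-1,1/(2J))\ge N_0\}\le2e^{-N_0/8}.$$
A union bound over at most $NJ$ cells gives the event. The cell widths sum to at most $1$, so on this event
$$\mathbb E|g_\theta(x)-\tau_{\theta,c_\theta(x)}|^a\le2/J\quad\text{for every }\theta.\tag{9}$$

**(a)** Given $x_t$, we have $\mathbb P(I=i)\le3\nu_t(i)$. The cell bound and the constraint in (1) give $\mathbb E\nu_t(i)\le8\Lambda/n$.

**(b)** Given $x_t$ and $I$, draw $\theta\sim w_t$ and then $i'\sim\pi_\theta(\cdot|c_\theta(x_t))$. Then $i'\sim\nu_t$. Since $I$ is a central quantile of $\nu_t$, each of the events $\{i'\le I\}$ and $\{i'\ge I\}$ has probability at least $1/3$. Put
$$X=|g_\theta(x_t)-m_{\theta,i'}|+|m_{\theta,I}-u_{\theta,I}|.$$
As $m_\theta$ is nondecreasing, $\Delta_\theta\le X$ on the first event and $\Delta_\theta\ge-X$ on the second.

Use the first event if $\Delta^*\ge0$, and the second otherwise. On the chosen event, $|\Delta^*|\le|\delta_\theta|+\min\{1,X\}$. Hence
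$$\mathbb E|\Delta^*|^a\le6\,\mathbb E\big[|\delta_\theta|^a+\min\{1,X^a\}\big].$$
The draw $\theta$ is independent of $(x_t,I)$. For fixed $\theta$, use (9), the cell bound and (a). They bound $\mathbb EX^a$ by $C/J$ plus $C$ times the optimal value of (1). Thus $\mathbb E\min\{1,X^a\}\le C(\mathrm{pen}(\theta)+1/J)$, which proves (b).

**(c)** We first construct a coupling $(x,I^*)$ with $x\sim P^{(0)}$ and $\mathbb P(I^*=i)\le2\Lambda/n$. Take $(x,U)$ attaining $\omega_a$ to within $1/n$, independently of the log.

Using tie-breaking labels, cut $\mathcal U$ into $J'=\max\{1,\lfloor n/(16\log2n)\rfloor\}$ consecutive pieces of equal $\bar\mu$-mass. By Chernoff's bound, with probability at least $1-1/n$, every piece contains at least $n/(2J')$ of the $u_i$.

In that case, let $I^*$ be uniform among the records in the piece containing $U$. Each piece contains $U$ with probability at most $\Lambda/J'$. So $\mathbb P(I^*=i)\le2\Lambda/n$ and $\mathbb E|U-u_{I^*}|^a\le\Lambda/J'$. Otherwise, let $I^*$ be uniform on $[n]$. The conditional mean $\hat\omega$ of $|g^{(0)}(x)-u_{I^*}|^a$ given the log then has the stated expectation.

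For the comparator, take $m_i=R^{-1}(\hat V_i)$. This vector is nondecreasing, and $|m_i-u_i|\le|\hat V_i-V_i|/r_0$. Take $\pi(i|c)=\mathbb P(I^*=i\mid c_\circ(x)=c)$.

Every cell has probability at least $1/(2J)$, so $\pi(i|c)/J\le2\,\mathbb P(I^*=i,\ c_\circ(x)=c)$. Hence $(m,\pi)$ is feasible in (1), with objective at most
$$2\,\mathbb E|\tau_{\circ,c_\circ(x)}-m_{I^*}|^a+\frac\Lambda n\sum_i|u_{\circ,i}-m_i|^a.$$
In the first term, insert $g_\circ(x)$, $g^{(0)}(x)$ and $u_{I^*}$. In the second, insert $u_i$. The triangle inequality and (9) give (c). ∎
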